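# A Sharp Threshold for Approximating the Simultaneous Clustering of Networks with Comparable Degrees

Claude

*Autonomous unpublished manuscript*

## Abstract

Simultaneous clustering asks for one partition of a node set whose clusters are well connected in each of $p$ networks, and which cuts little edge weight in total. Narayanan, Vetta, Schadt and Zhu posed this problem, but their guarantee bounds only the cut weight common to all networks. We show that approximating the total cut weight undergoes a sharp transition. Fix $p$, suppose that each node's weighted degrees agree across networks within a fixed factor $\kappa$, and compare with the best partition whose clusters have conductance at least a constant $\alpha$ in every network. The threshold is
$$\alpha^*=\min\left\{\frac12,\ \frac{\kappa(p-1)}{\kappa(p-1)+2}\right\},$$
which is $1/3$ for two networks with equal degrees. For $\alpha>\alpha^*$, a polynomial-time algorithm finds clusters of constant conductance in every network at a constant multiple of the optimal cost. For $\alpha<\alpha^*$ and any $\delta>0$, approximation is NP-hard even if both criteria may be missed by a factor $n^{1-\delta}$, where $n$ is the number of nodes. This holds with bounded degrees and bounded integer weights. When clusters are measured by spectral gap, the same dichotomy holds with $\kappa(p-1)+4$ as the denominator.

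## Author Summary

A group of genes that is tightly connected in several independent networks is a good candidate for a functional module. Searching for such groups has a hazard that is absent from a single network. Removing a few genes because of one network can leave other genes unsupported in a second network, whose removal then damages the first. For networks in which each gene has comparable degrees, we compute how well connected the modules must be for this chain reaction to be controlled. Above that level, a simple recursive method is provably close to optimal. Below it, no efficient method has a useful worst-case guarantee unless P = NP.

## Introduction

Physical interaction and coexpression data describe the same genes through different networks. To integrate them, Narayanan et al. [1] extended the two-criterion clustering framework of Kannan, Vempala and Vetta [2] to multiple graphs. Each cluster must have high conductance in every graph, and the inter-cluster edges must have low weight in the *sum* of the graphs. The guarantee for their algorithm, JointCluster, concerns the *min* graph, in which each edge takes its smallest weight over all inputs. That bound is vacuous when the networks share no edges, so a heuristic is used in [1] to control the sum. Whether the stated objective can be approximated was left unresolved.

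Li, Narayanan and Vetta [3] later gave algorithms and hardness results for finding a single common cluster under density and connectivity measures. For one graph, partitioning into well connected clusters is now a developed subject [4–7], but those guarantees concern connectivity in that graph alone. Sharp thresholds are known for recovering communities in multi-layer random models (e.g., [8]), where the layers come from a specified distribution. We know of no earlier worst-case threshold for the problem of [1].

We determine such a threshold for any fixed number of networks whose degrees agree within a fixed factor. On one side, both criteria can be approximated within constants. On the other, approximation within $n^{1-\delta}$ is NP-hard. When all networks carry the same connectivity requirement, the classification covers every value except possibly the threshold itself.

Several ingredients come from earlier work. The obstruction is a worst-case form of the cascading failures in interdependent networks described by Buldyrev et al. [9]. The algorithm is the recursion of [1,2] with a minimum-cut improvement step of the kind used in [6,10,11]; the implementation in [1] already uses [10] as a heuristic. In the reduction, two connected sets compete for literal nodes, as in [12]. The new elements are an inequality that gives the exact condition for a cascade to die out, and a construction that attains it.

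## Results

### One number decides whether errors die out

We measure a cluster by its conductance ($q=1$) or its spectral gap ($q=2$), and require the value $\alpha_i$ in the $i$th graph. If the degrees of each node agree within a factor $\kappa$, define the *cascade number*
$$\rho=\sum_{i=1}^p f_i,\qquad f_i=\frac{\kappa(1-\alpha_i)}{\kappa(1-\alpha_i)+2^q\alpha_i}. \tag{1}$$
Suppose pieces are peeled off a true cluster, each because it is poorly attached to the remainder in some graph. We show that, up to an error controlled by the initial damage, graph $i$ can account for at most a fraction $f_i$ of the peeled volume. If $\rho<1$, these fractions cannot add up to the whole, and the peeling must stop early. This gives a constant-factor approximation (Methods, Theorem 1).

The algorithm also succeeds when every $\alpha_i$ exceeds $1/2$. A small part of a true cluster then sends most of its edge weight to the rest of that cluster, so a cascade does not start.

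### Approximation is NP-hard below the threshold

Consider two graphs containing a sequence of node pairs, with every node of degree 3. In one graph, pair $t$ has an internal edge of weight 2, and each of its nodes has an edge of weight 1 to pair $t-1$. In the other graph, each of its nodes has weight 1 to pair $t+1$ and weight 2 to a large, well connected core. The graphs exchange roles at each step. Every set of these nodes has at least $1/3$ of its volume on its boundary. Yet deleting the first pair disconnects the second in one graph, deleting the second disconnects the third in the other, and so on.

Such chains exist whenever $\rho>1$ and all $\alpha_i<1/2$, and for conductance also at $\rho=1$. Attaching them to the clauses of a formula makes it NP-hard to distinguish almost perfectly clusterable inputs from inputs with no useful clustering (Theorem 2). Table 1 lists the resulting thresholds (Corollary 3).

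**Table 1. Threshold $\alpha^*$ when each node has the same degree in all graphs and all $\alpha_i$ are equal.**

| Number of graphs | 1 | 2 | 3 | 4 | 5 or more |
|---|---|---|---|---|---|
| Conductance | 0 | 1/3 | 1/2 | 1/2 | 1/2 |
| Spectral gap | 0 | 1/5 | 1/3 | 3/7 | 1/2 |

### The cost ratio has the optimal order near 1/3

For two graphs with equal degrees and conductance $\alpha>1/3$, the algorithm has cost ratio $O(1/(3\alpha-1))$. Unless P = NP, no polynomial-time algorithm improves this order of growth as $\alpha$ decreases to $1/3$ (Theorem 4).

### The same number governs tolerance to node deletions

A single expander retains a large expanding subgraph after a few adversarial deletions [6,14]. We obtain the analogue for several graphs with comparable degrees when $\rho<1$. In the hard regime above, deleting one node can exclude a constant fraction of the nodes from every set that is connected in all graphs (Theorem 5). This statement needs no complexity assumption.

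## Discussion

The min graph in the guarantee of [1] cannot in general be replaced by the sum graph, for JointCluster or any other efficient algorithm, unless P = NP. Above the threshold, however, JointCluster's basic recursion needs only one minimum-cut computation per split to approximate the sum. The loss in conductance is then independent of the number of nodes and of the optimal cost.

The tractable regime is demanding. A cluster in which every node holds a vanishing share of the volume has conductance at most $1/2+o(1)$, as a random bisection shows. Thus for three or more graphs, or for two with $\kappa\ge2$, essentially the whole conductance range of such clusters is hard. Spectral gaps of large clusters can approach 1, so the spectral guarantee has content for every fixed $p$ and $\kappa$. The guarantee does not cover the yeast data of [1], where some genes are isolated in the physical network, and worst-case hardness does not imply that those data are difficult.

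Some cases remain open. When $\rho\ge1$, we do not treat requirements with $\min_i\alpha_i\le1/2\le\max_i\alpha_i$. For the spectral gap, the hardness proof excludes $\rho=1$. The hard instances have bounded integer weights, and we do not show that they can be made regular or unweighted.

## Methods

This section gives the definitions, the algorithm and the formal statements. All proofs are in Text S1 below.

### Single graph clustering review

Let $G=(V,a)$ have $n$ nodes and symmetric, non-negative, rational edge weights. Write $a(S,T)=\sum_{u\in S,v\in T}a(u,v)$, and call $a(S)=a(S,V)$ the *volume* of $S$. We assume that every degree $a(v)$ is positive. The *conductance* and *spectral gap* of a cluster $K\subseteq V$ are
$$\phi(K)=\min_{\emptyset\ne S\subsetneq K}\frac{a(S,K\setminus S)}{\min\{a(S),a(K\setminus S)\}},\qquad 
\lambda(K)=\min_{h}\frac{\sum_{\{u,v\}\subseteq K}a(u,v)(h(u)-h(v))^2}{\min_{c\in\mathbb R}\sum_{v\in K}a(v)(h(v)-c)^2},$$
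where $h$ ranges over non-constant functions on $K$. As in [1,2], cuts use only edges inside $K$, while volumes are taken in the whole graph. Both quantities are infinite for a singleton.

We use Cheeger's inequality in the following form [2,15]: $\phi(K)\ge\lambda(K)/2$, and a *spectral cut* of $K$ with conductance at most $2\sqrt{\lambda(K)}$ can be found in polynomial time. An exact eigenvector gives $\sqrt{2\lambda(K)}$; the weaker constant allows for numerical error.

### Simultaneous clustering problem

The input consists of graphs $G_i=(V,a_i)$ for $i=1,\dots,p$, with sum $a_s=\sum_i a_i$. It is *$\kappa$-balanced* if $a_i(v)\le\kappa a_j(v)$ for all $i,j,v$. The *cost* of a partition is the total $a_s$-weight of its inter-cluster edges. Its *relative cost* is the cost divided by $a_s(V)/2$.

Fix $p$, a rational $\kappa\ge1$, rationals $\alpha_1,\dots,\alpha_p\in(0,1)$, and $q\in\{1,2\}$. Constants may depend on these parameters. Write $\alpha_{\min}$ and $\alpha_{\max}$ for the extreme $\alpha_i$, and define $\rho$ by (1).

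*Quality* means conductance if $q=1$ and spectral gap if $q=2$. A cluster is *good* if it has quality at least $\alpha_i$ in $G_i$ for every $i$. Let OPT be the least cost of a partition into good clusters. For $q=1$, such a partition with relative cost at most $\varepsilon$ is exactly an $(\{\alpha_i\},\varepsilon)$ simultaneous clustering in the sense of [1].

### Algorithm and guarantees

The algorithm has one rational parameter $\beta>0$. It starts from the partition $\{V\}$ and repeats the following steps.

1. Look for a current cluster $C$ and a graph $G_i$ whose spectral cut $(S,C\setminus S)$ has conductance less than $\beta$ in $G_i$. If there is none, output the partition.
2. Find $S'\subseteq C$ minimizing $F(S')=a_i(S',C\setminus S')+\beta\,a_i(S'\triangle S)$.
3. Replace $C$ by $S'$ and $C\setminus S'$. Call this a split of *type* $i$.

Step 2 is a minimum-cut problem: join a source to each $v\in S$, and a sink to each $v\in C\setminus S$, with capacity $\beta a_i(v)$.

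**Theorem 1.** *Suppose that $\rho<1$ or $\alpha_{\min}>1/2$. There are constants $\beta,C_0>0$ such that, on every $\kappa$-balanced input, the algorithm runs in polynomial time and returns a partition of cost at most $C_0\cdot\mathrm{OPT}$. Its clusters have spectral gap at least $\beta^2/4$ and conductance at least $\beta^2/8$ in every graph.*

*For $q=1$ and $\rho<1$, one may take*
$$\beta=\min\left\{\frac{1-\rho}{8},\frac{\alpha_{\min}}4\right\},\qquad C_0=1+\frac{208\,p\kappa^3}{\alpha_{\min}(1-\rho)}.$$
*For $q=1$ and $\alpha_{\min}>1/2$, one may take $C_0=1$, and balance is not needed.*

### Matching hardness

**Theorem 2.** *Suppose that $\alpha_{\max}<1/2$, and that $\rho\ge1$ if $q=1$, or $\rho>1$ if $q=2$. There is a constant $c>0$ such that, for every $\delta\in(0,1)$, it is NP-hard to distinguish the following cases.*

- *Some partition into good clusters has relative cost at most $n^{\delta-1}$.*
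- *Every partition whose clusters have quality at least $n^{\delta-1}$ in all graphs has relative cost at least $c$.*

*This holds for $\kappa$-balanced, loopless inputs with integer weights and degrees bounded by a constant.*

The conductance exponent is best possible for these inputs. Repeatedly splitting clusters into their connected components in any of the graphs yields the common connected components [13]. This never splits a good cluster, so it costs at most OPT, and it leaves conductance $\Omega(1/n)$.

**Corollary 3.** *Let all $\alpha_i$ equal $\alpha$, and put*
$$\alpha^*=\min\left\{\frac12,\ \frac{\kappa(p-1)}{\kappa(p-1)+2^q}\right\}.$$
*The conclusion of Theorem 1 holds for $\alpha>\alpha^*$. That of Theorem 2 holds for $\alpha<\alpha^*$, and also for $\alpha=\alpha^*<1/2$ when $q=1$.*

Indeed, $\rho-1$ has the sign of $\kappa(p-1)(1-\alpha)-2^q\alpha$.

**Theorem 4.** *Let $p=2$, $\kappa=q=1$ and $\alpha_1=\alpha_2=\alpha\in(1/3,2/5]$. Then Theorem 1 gives $C_0=O(1/(3\alpha-1))$. Conversely, there is an absolute constant $c_1>0$ such that, for every $\delta\in(0,1)$, unless P = NP no polynomial-time algorithm always returns a partition with conductance at least $n^{\delta-1}$ in both graphs and cost at most $\frac{c_1}{3\alpha-1}\mathrm{OPT}$.*

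### Node deletions

**Theorem 5.** *Consider $\kappa$-balanced inputs in which $V$ itself is good.*

*(a) If $\rho<1$, then for every $Z\subseteq V$ one can find in polynomial time a set $U\subseteq V\setminus Z$ with $a_s(V\setminus U)=O(a_s(Z))$ that is empty or has spectral gap $\Omega(1)$ in every graph.*

*(b) Under the hypotheses of Theorem 2, there are arbitrarily large such inputs, with integer weights and bounded degrees, that have a node $g$ with the following property. Every subset of $V\setminus\{g\}$ inducing a connected subgraph of each $G_i$ omits $\Omega(n)$ nodes.*

## Supporting Information: Text S1

For a function $h$ on a cluster $K$, write
$$\mathcal E_i(h)=\sum_{\{u,v\}\subseteq K}a_i(u,v)\,|h(u)-h(v)|^q .$$

### S1.1 Algorithm analysis

**Notation.** If $q=1$, put $\eta=1/2$ and $\alpha_i'=\alpha_i$. If $q=2$, put $\alpha'_i=(1-\eta)\alpha_i$, where $\eta\in(0,1/2]$ is small enough that the $\alpha_i'$ still satisfy whichever strict inequality is assumed in Theorem 1. Let $f_i'$ and $\rho'$ be given by (1) for the $\alpha'_i$, and let $\theta=1-\rho'$. Put $\gamma=\alpha_{\min}/2$. For either $q$, a good cluster has conductance at least $\gamma$ in every graph.

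**Claim 1.** *Each split produces two nonempty sets. If these are $A$ and $B$, in either order, and the split has type $i$, then every $T\subseteq A$ satisfies*
$$a_i(T,B)\le a_i(T,A\setminus T)+\beta a_i(T).$$

*Proof.* We have $F(S)<\beta\min\{a_i(S),a_i(C\setminus S)\}=\min\{F(\emptyset),F(C)\}$, so the minimizer is neither $\emptyset$ nor $C$. Moving $T$ to the other side changes the first term of $F$ by $a_i(T,A\setminus T)-a_i(T,B)$ and raises the second by at most $\beta a_i(T)$. The total change is non-negative. ∎

A *peeling* of $K$ with *budget* $x$ is a sequence of disjoint nonempty pieces $T_1,\dots,T_k\subseteq K$, each with a type, together with numbers $x_t\ge0$ of sum at most $x$. With $K_t=K\setminus(T_1\cup\dots\cup T_t)$, a piece $T_t$ of type $i$ must satisfy
$$a_i(T_t)\le a_i(K)/2,\qquad a_i(T_t,K_t)\le x_t+\beta a_i(T_t). \tag{2}$$

**Claim 2.** *Every nonempty $K\subseteq V$ has a peeling whose remainder $K_k$ lies in one output cluster, with $x_t=a_i(T_t,V\setminus K)$ for each piece of type $i$. In particular, it has budget $a_s(K,V\setminus K)$.*

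*Proof.* Follow the run, maintaining that $K_t=K\cap C$ for a current cluster $C$. Initially $K_0=K$ and $C=V$. If a split of $C$ leaves $K_t$ on one side, follow that side. Otherwise, let the split have type $i$, and name its sides so that $a_i(K\cap A)\le a_i(K\cap B)$. Put $T_{t+1}=K\cap A$, of type $i$, so that $K_{t+1}=K\cap B$. Since $A\setminus T_{t+1}\subseteq V\setminus K$, Claim 1 gives (2). ∎

The next inequality determines the threshold.

**Claim 3.** *Let $K$ be good, and let $A,B\subseteq K$ be disjoint with $a_i(A\cup B)\le\eta\,a_i(K)$. Then*
$$2^q\alpha_i'\,a_i(A)\le(1-\alpha'_i)\,a_i(B)+2^q\,a_i\big(A,K\setminus(A\cup B)\big).$$

*Proof.* Let $h$ be $1$ on $A$, $1/2$ on $B$, and $0$ on the rest of $K$. We first show that
$$\mathcal E_i(h)\ge\alpha_i'\big(a_i(A)+2^{-q}a_i(B)\big). \tag{3}$$
For $q=1$, $\mathcal E_i(h)$ is the average weight of the cuts of $K$ defined by $A$ and $A\cup B$. Both sets have at most half the volume of $K$, so (3) follows from the conductance bound. For $q=2$, the Cauchy–Schwarz inequality on the support of $h$ gives
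$$\min_c\sum_v a_i(v)(h(v)-c)^2=\sum_v a_i(v)h(v)^2-\frac{\big(\sum_v a_i(v)h(v)\big)^2}{a_i(K)}\ge(1-\eta)\sum_v a_i(v)h(v)^2,$$
and (3) follows from the spectral gap.

On every edge meeting $B$, the function $h$ changes by at most $1/2$. Hence
$$\mathcal E_i(h)\le a_i\big(A,K\setminus(A\cup B)\big)+2^{-q}a_i(B).$$
Combine this with (3) and multiply by $2^q$. ∎

**Claim 4.** *Let the input be $\kappa$-balanced, let $\theta>0$, and let $\beta\le\min\{\theta/8,\gamma/2\}$. In any peeling of a good cluster $K$ with budget $x$, the pieces have total $a_s$-volume at most $\Gamma x$, where $\Gamma=26p\kappa^3/(\eta\gamma\theta)$.*

*Proof.* Consider an initial segment of the peeling. Let $R$ be the union of its pieces and $A_i$ the union of those of type $i$. Put
$$r_i=a_i(A_i),\qquad r=\sum_i r_i,\qquad e_i=a_i(A_i,K\setminus R).$$
Balance gives $a_i(R)\le\kappa r$ and $a_i(R\setminus A_i)\le\kappa(r-r_i)$. Summing (2) gives $\sum_i e_i\le x+\beta r$.

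Call the segment *small* if $a_i(R)\le\eta a_i(K)$ for all $i$. For a small segment, Claim 3 with $A=A_i$ and $B=R\setminus A_i$ yields
$$\big(2^q\alpha_i'+\kappa(1-\alpha_i')\big)\,r_i\le\kappa(1-\alpha'_i)\,r+2^qe_i .$$
The coefficient on the left is at least 1, so $r_i\le f_i'r+4e_i$. Summing over $i$ gives $\theta r\le4x+4\beta r$, and therefore
$$r\le 8x/\theta. \tag{4}$$
If the whole peeling is small, then $a_s(R)\le p\kappa r\le\Gamma x$.

Otherwise, let $R$ and $r$ refer to the longest small segment, possibly empty. Let $T$ be the next piece, of type $i$. By (2),
$$\gamma a_i(T)\le a_i(T,K\setminus T)\le x+\beta a_i(T)+a_i(R).$$
With (4), this gives $a_i(T)\le2(x+\kappa r)/\gamma\le18\kappa x/(\gamma\theta)$. The extended segment is not small, so for some $j$,
$$\eta\,a_j(K)<a_j(R\cup T)\le\kappa\big(r+a_i(T)\big)\le 26\kappa^2x/(\gamma\theta).$$
Thus all of $K$ has volume $a_s(K)\le p\kappa\,a_j(K)\le\Gamma x$. ∎

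**Proof of Theorem 1.** By Claim 1 there are at most $n-1$ splits. At termination, every spectral cut has conductance at least $\beta$. Cheeger's inequality then gives the stated spectral gap and conductance.

Fix an optimal partition, and take the peeling of Claim 2 for each of its clusters $K$. The budgets $x_K=a_s(K,V\setminus K)$ sum to $2\,\mathrm{OPT}$. Every edge inside $K$ that the algorithm cuts meets a peeled piece. If $\rho<1$, choose $\beta$ as in Claim 4. The cost is then at most $(1+2\Gamma)\mathrm{OPT}$, which for $q=1$ is the stated bound.

Now suppose $\alpha_{\min}>1/2$. Choose $\beta\le\gamma/2$ with $\beta<2\min_i\alpha_i'-1$. If $K$ is split at all, its first piece $T$, of type $i$, satisfies
$$a_i(T,K\setminus T)\le a_i(T,V\setminus K)+\beta a_i(T). \tag{5}$$
If $a_i(T)\le\eta a_i(K)$, Claim 3 with $B=\emptyset$ gives $a_i(T,K\setminus T)\ge\alpha_i'a_i(T)$. Consequently $a_i(T,V\setminus K)\le(1-\alpha_i')a_i(T)$, and (5) contradicts the choice of $\beta$. So $a_i(T)>\eta a_i(K)$.

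For $q=1$ this contradicts (2). No good cluster is split, and the cost is at most OPT, without any use of balance. For $q=2$, inequality (5) gives $a_i(T)\le2x_K/\gamma$, so $a_s(K)\le2p\kappa x_K/(\eta\gamma)$. The cost is at most $(1+4p\kappa/(\eta\gamma))\mathrm{OPT}$. ∎

### S1.2 The hard instances

We use two published results.

- **Gap satisfiability** [16]. There is $c_0\in(0,1)$ for which it is NP-hard to distinguish satisfiable formulas with $m$ clauses from those in which every assignment violates at least $c_0m$ clauses. Each clause has three literals on distinct variables, and each variable occurs in exactly five clauses.
- **Expanders** [17, Section 8]. For every square $N$ there is an explicit 8-regular multigraph on $N$ nodes with second eigenvalue at most $5\sqrt2$.

**Parameters.** Assume $p\ge2$ and $\alpha_{\max}<1/2$. Choose a rational $\tau>0$ with $\alpha_{\max}\le1/2-\tau$, and put $\Lambda=\lceil2/\tau^2\rceil$. Choose an integer $L\ge1$ and a rational $z\in(0,1]$ with
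$$z\le\frac{\rho-f_i}{1-f_i}\quad\text{for all }i. \tag{6}$$
Define
$$b_i=2^{q-1}\alpha_if_i,\qquad y_i=\frac{z\,b_i}{\rho-f_i},\qquad\sigma=\sum_{t=0}^{L-1}z^t .$$
Then $0<b_i<f_i<1$ and $f_i\ge1/5$. By (1) and (6),
$$2y_i\le\frac{2b_i}{1-f_i}=\kappa(1-\alpha_i). \tag{7}$$

**Demands.** The instance has two large node sets $W^+$ and $W^-$, called *cores*, which are specified last. A *demand* is a triple of literals with a *home* core. Each clause gives a demand with home $W^+$. Each of the $3m/5$ variables $\xi$ gives the demand $(\xi,\bar\xi,\bar\xi)$ with home $W^-$.

**Switches.** The following nodes, called *switches*, and their edge weights are the same in all graphs. Parallel edges add.

- Each literal is a node, joined to each core with weight $14\Lambda^3$.
- Each demand $(\ell_1,\ell_2,\ell_3)$ has a node $g'$, joined to $\ell_1$ and $\ell_2$ with weight $2\Lambda^2$ each.
- The demand also has a node $g$, joined to $g'$ and $\ell_3$ with weight $2\Lambda$ each.

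The two connections listed for a switch are its *inputs*.

**Chains.** Each demand has its own *chain*, consisting of pairs $\{v_{t,j},v'_{t,j}\}$ for rounds $0\le t<L$ and indices $1\le j\le p$. In $G_i$ it has the following edges. Rules 2–4 also apply to the primed nodes.

1. Join $v_{t,i}$ to $v'_{t,i}$ with weight $(f_i-b_i)z^t$.
2. Join $v_{0,i}$ to $g$ with weight $b_i$. For $t\ge1$ and each $j\ne i$, join $v_{t,i}$ to $v_{t-1,j}$ with weight $y_if_jz^{t-1}$. These *backward* edges of $v_{t,i}$ have total weight $b_iz^t$.
3. For $j\ne i$, join $v_{t,j}$ to the home core with weight $(\kappa-y_i)f_jz^t$, or $\kappa f_jz^t$ if $t=L-1$.
4. Increase the weight of the backward edge of $v_{0,i}$ by $1-b_i$. For $j\ne i$, increase the weight joining $v_{0,j}$ to the core by $1-b_j$.

Thus $v_{t,j}$ has degree $f_jz^t$ in $G_j$ and $\kappa f_jz^t$ in the other graphs, plus $1-b_j$ in every graph if $t=0$. The chain contributes exactly 2 to the degree of $g$ in every graph.

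A literal occupies at most seven positions in demands. Hence, if the inputs of a switch have weight $w$ each, its other edges have total weight at most $w/\Lambda$. There are at most $5m$ switches, so their total degree in each graph is at most
$$M=210\Lambda^3m .$$

**Cores.** Choose a rational $\mu>0$, independent of the formula, such that all the weights above are integer multiples of $2\mu$. Let $N$ be an even square such that $\mu N$ is at least the total weight joined to either core in any one graph.

A fixed odd power of the cited expander is $D$-regular with $D\ge3/\tau^2$ and second eigenvalue at most $\tau D$. Each core is a copy of this $N$-node graph, the same in every $G_i$, with loops deleted and each edge given weight $\mu$.

In each graph, a connection of weight $w$ to a core consists of $w/\mu$ edges of weight $\mu$, and no core node receives more than one such edge. An even number of nodes in each core receive none. Match these in pairs by edges of weight $\mu$. Each core node then has the same degree in all graphs, between $\mu$ and $(D+1)\mu$. The instance is therefore $\kappa$-balanced and loopless.

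The eigenvalue bound has two standard consequences. A set $U$ containing at most half of a core sends at least $(1-\tau)D|U|/2$ edges to the rest of that core. Also, a function $h$ with sum zero on a core satisfies $\sum(h(u)-h(v))^2\ge(1-\tau)D\sum h(v)^2$, where the sums run over its edges and nodes respectively.

### S1.3 Analysis of the reduction

**Claim 5.** *If the formula is satisfiable, some partition of cost at most $pM$ has quality at least $\alpha_i-(q-1)\tau$ in each $G_i$.*

*Proof.* Fix a satisfying assignment. Put $W^+$ and the true literals in a cluster $K^+$, and put $W^-$ and the false literals in a cluster $K^-$. Every demand has a literal in the cluster of its home core. Add its chain and its node $g$ to that cluster. Add $g'$ as well if $\ell_1$ or $\ell_2$ is there, and otherwise make $g'$ a singleton. Every switch in $K^+$ or $K^-$ now has an input within its own cluster. Every cut edge meets a switch, so the cost is at most $pM$.

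Fix $i$ and $K\in\{K^+,K^-\}$, with core $W$. If $q=1$, let $h$ be the indicator of one side of a cut of $K$, choosing the side that contains at most half of $W$. If $q=2$, let $h$ be any function on $K$, shifted to have sum zero on $W$. Put $H(v)=|h(v)|^q$. It suffices to prove
$$\mathcal E_i(h)\ge\big(\alpha_i-(q-1)\tau\big)\sum_{v\in K}a_i(v)H(v). \tag{8}$$

Let $\omega=1-(q-1)\tau$. For any nodes $u,v$,
$$|h(u)-h(v)|^q\ge2^{1-q}H(u)-H(v), \tag{9}$$
$$|h(u)-h(v)|^q\ge\omega H(u)-H(v)/\tau. \tag{10}$$
For $q=1$, both follow from the triangle inequality. For $q=2$, they follow from $(h(u)-2h(v))^2\ge0$ and $(\tau h(u)-h(v))^2\ge0$.

Bound the terms of $\mathcal E_i(h)$ as follows. Apply (9) to each backward edge of a chain node $u$. Apply (10) to each edge from a chain node $u$ to $W$, and to each input edge of a switch $u$ that lies inside $K$. The expander edges contribute at least $\frac12(1-\tau)D\mu\sum_{v\in W}H(v)$. Discard all remaining terms. We now compare the resulting coefficient of each $H(v)$ with $a_i(v)$, treating primed nodes like unprimed ones.

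*The node $v_{t,i}$.* Before rule 4, its coefficient is $2^{1-q}b_iz^t=\alpha_if_iz^t$, which is $\alpha_i$ times its degree. The weight added by rule 4 enters with factor $2^{1-q}\ge\alpha_i$.

*The node $v_{t,j}$ with $j\ne i$.* Before rule 4, its degree is $\kappa f_jz^t$. By (7), its coefficient is at least
$$\big(\omega(\kappa-y_i)-y_i\big)f_jz^t\ge\big(\kappa-2y_i-(q-1)\tau\kappa\big)f_jz^t\ge\big(\alpha_i-(q-1)\tau\big)\kappa f_jz^t .$$
The weight added by rule 4 enters with factor $\omega\ge\alpha_i$.

*A switch with input weight $w$.* One input lies inside $K$, so its coefficient is at least $\omega w-w/(\Lambda\tau)\ge(1-3\tau/2)w$. On the other hand,
$$\alpha_ia_i(v)\le(1/2-\tau)(2+1/\Lambda)w\le(1-2\tau+\tau^2/4)w\le(1-3\tau/2)w.$$

*A core node.* Its coefficient is at least $\big(\frac12(1-\tau)D-1/\tau\big)\mu$. Since $D\ge3/\tau^2$, this is at least $(1/2-\tau)(D+1)\mu\ge\alpha_ia_i(v)$.

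This proves (8). ∎

**Claim 6.** *Suppose every assignment violates at least $c_0m$ clauses. Then every partition with conductance greater than $2M/(\mu N)$ in all graphs has cost at least $c_0m\sigma/50$.*

*Proof.* Let $\Delta$ be the cost. By (7), $\kappa-y_1\ge1/2$. So in $G_1$ each chain is joined to its core with weight at least $2(\kappa-y_1)f_2\sigma\ge\sigma/5$. In particular $\mu N\ge m\sigma/5$. We may assume $\Delta<\mu N/2$, since otherwise the claim holds.

*The cores lie mostly in two different clusters.* Let $C^\pm$ be a cluster containing the most nodes of $W^\pm$, and call the nodes of $W^\pm\setminus C^\pm$ *strays*. Any other cluster holds at most half of that core, so its part of the core has at least $(1-\tau)D/2\ge2$ cut expander edges per node. Each edge is counted at most twice. Hence the two cores together have at most $\Delta/\mu<N/2$ strays.

Suppose $C^+=C^-$. Cut this cluster by separating its nodes in $W^+$ and in the clause chains from the rest. In $G_1$, every crossing edge meets a switch, and both sides have volume at least $\mu N/2$. The cut has conductance at most $2M/(\mu N)$, a contradiction. So $C^+\ne C^-$.

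*Many demands are unmet.* Call a demand with home $W^\pm$ *met* if one of its literals lies in $C^\pm$. If the demand of a variable is met, at most one of its two literals lies in $C^+$. Make that literal true, if there is one, and assign all other variables arbitrarily. A clause is then satisfied whenever its own demand and those of its three variables are met. Each unmet demand accounts for at most five violated clauses, so at least $c_0m/5$ demands are unmet.

*An unmet demand loses its whole chain.* Let $C\in\{C^+,C^-\}$ correspond to its home. This cluster contains a core node and is connected in every graph. Therefore, if $Y$ is a set of non-core nodes and $C$ avoids all outside neighbours of $Y$ in some graph, then $C$ avoids $Y$.

In $G_1$, the only outside neighbours of $\{g,g',v_{0,1},v'_{0,1}\}$ are the demand's literals, so $g\notin C$. In $G_i$, the only outside neighbour of $\{v_{0,i},v'_{0,i}\}$ is $g$, so $C$ avoids round 0. In $G_i$, the outside neighbours of $\{v_{t,i},v'_{t,i}\}$ lie in round $t-1$. By induction, $C$ avoids every round.

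*Counting the cost.* In $G_1$, the chains of unmet demands are joined to their cores with total weight at least $c_0m\sigma/25$. Each such edge is cut unless its core endpoint is a stray. Each stray receives at most one of these edges, so the exceptions weigh at most $\Delta$. Thus $2\Delta\ge c_0m\sigma/25$. ∎

**Proof of Theorem 2.** Since each $f_i<1$, the hypothesis implies $p\ge2$. If $q=1$, use the construction as stated. If $q=2$, build it with $\alpha_i+\tau$ in place of $\alpha_i$, choosing $\tau$ so small that these values are at most $1/2-\tau$ and still have cascade number at least 1. In both cases, Claim 5 produces good clusters, and (6) permits $z=1$. With $z=1$, the unit $\mu$ can be chosen independently of $L$.

Fix an integer $k>1/\delta$, put $L=m^{k}$, and take the least admissible $N$. Then $\sigma=L$, and $N$, $n$ and $a_s(V)$ are all $\Theta(m^{k+1})$, with constants independent of $k$. The construction takes polynomial time.

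A satisfiable formula gives relative cost $O(m/n)=o(n^{\delta-1})$. In the other case, quality at least $n^{\delta-1}$ implies conductance at least $n^{\delta-1}/2$, which exceeds $2M/(\mu N)=O(m/n)$ for large $m$. Claim 6 then gives cost $\Omega(mL)$, a constant fraction of the total weight. Dividing all weights by $\mu$ makes them integers and leaves the degrees bounded. ∎

**Proof of Theorem 4.** Here $f_1=f_2=(1-\alpha)/(1+\alpha)$, so $1-\rho=(3\alpha-1)/(1+\alpha)$. This gives the upper bound.

For the lower bound, take $\tau=1/10$, so that $M/m$ is an absolute constant. Take $z=(1-\alpha)/(2\alpha)<1$, which satisfies (6) with equality, and $L=\lceil1/(1-z)\rceil$. Then
$$\sigma=\frac{1-z^L}{1-z}\ge\frac1{2(1-z)}=\frac{\alpha}{3\alpha-1}\ge\frac1{3(3\alpha-1)}.$$
Take $N=(2m^k)^2$ with a fixed integer $k>1/\delta$. For large $m$ this value is admissible, $n=\Theta(N)$, and $2M/(\mu N)<n^{\delta-1}$.

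A satisfiable formula gives $\mathrm{OPT}\le2M$. In the other case, every partition of conductance at least $n^{\delta-1}$ costs at least $c_0m\sigma/50$. The ratio of these bounds exceeds $c_1/(3\alpha-1)$ for an absolute constant $c_1>0$. An algorithm with that cost ratio would distinguish the two cases. ∎

**Proof of Theorem 5.** (a) If $Z$ is empty, take $U=V$, whose spectral gap is $\Omega(1)$ by Cheeger's inequality. If $a_1(Z)>a_1(V)/2$, take $U=\emptyset$, since $a_s(V)\le2p\kappa\,a_1(Z)$.

Otherwise, run the algorithm from the partition $\{Z,V\setminus Z\}$, with $\beta$ as in Claim 4. Peel $K=V$ by taking $T_1=Z$, of type 1, with $x_1=a_1(Z)$, and continue as in Claim 2. All later $x_t$ vanish because $V\setminus K$ is empty. The remainder is an output cluster disjoint from $Z$, and by Claim 4 its complement has $a_s$-volume at most $\Gamma a_1(Z)$. Return the output cluster in $V\setminus Z$ of largest $a_s$-volume.

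(b) Use the parameters of the proof of Theorem 2, with $z=1$ and $L$ arbitrarily large. Take one chain, its node $g$, and one core of the least admissible size. Join both inputs of $g$ to the core. The coefficient comparison in Claim 5 applies unchanged and shows that $V$ is good. A set that avoids $g$ and is connected in all graphs either contains no core node or, by the induction in Claim 6, contains no chain node. The core and the chain each have $\Theta(n)$ nodes. ∎

## References

1. Narayanan M, Vetta A, Schadt EE, Zhu J (2010) Simultaneous clustering of multiple gene expression and physical interaction datasets. PLoS Comput Biol 6: e1000742.
2. Kannan R, Vempala S, Vetta A (2004) On clusterings: good, bad and spectral. J ACM 51: 497–515.
3. Li Z, Narayanan M, Vetta A (2014) The complexity of the simultaneous cluster problem. J Graph Algorithms Appl 18: 1–34.
4. Oveis Gharan S, Trevisan L (2014) Partitioning into expanders. In: Proc ACM-SIAM Symp on Discrete Algorithms (SODA). pp 1256–1266.
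5. Sun H, Zhang Y, Zhou Y (2026) Faster cluster decomposition with stronger bi-criteria guarantee. arXiv:2611.06008.
6. Saranurak T, Wang D (2019) Expander decomposition and pruning: faster, stronger, and simpler. In: Proc SODA. arXiv:1812.08958.
7. Bansal N, Jambulapati A, Saranurak T (2026) Expander decomposition with almost optimal overhead. arXiv:2602.15015.
8. Gong S, Huang D, Li Z (2026) Fundamental limits of community detection in contextual multi-layer stochastic block models. arXiv:2602.08173.
9. Buldyrev SV, Parshani R, Paul G, Stanley HE, Havlin S (2010) Catastrophic cascade of failures in interdependent networks. Nature 464: 1025–1028.
10. Andersen R, Lang KJ (2008) An algorithm for improving graph partitions. In: Proc SODA. pp 651–660.
11. Orecchia L, Zhu ZA (2014) Flow-based algorithms for local graph clustering. In: Proc SODA. arXiv:1307.2855.
12. van 't Hof P, Paulusma D, Woeginger GJ (2009) Partitioning graphs into connected parts. Theor Comput Sci 410: 4834–4843.
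13. Habib M, Paul C, Raffinot M (2004) Maximal common connected sets of interval graphs. In: Proc Symp on Combinatorial Pattern Matching (CPM).
14. Bagchi A, Bhargava A, Chaudhary A, Eppstein D, Scheideler C (2004) The effect of faults on network expansion. arXiv:cs/0404029.
15. Sinclair A, Jerrum M (1989) Approximate counting, uniform generation and rapidly mixing Markov chains. Inf Comput 82: 93–133.
16. Feige U (1998) A threshold of ln n for approximating set cover. J ACM 45: 634–652.
17. Hoory S, Linial N, Wigderson A (2006) Expander graphs and their applications. Bull Amer Math Soc 43: 439–561.
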